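\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\no}{\noindent}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\title{A short convergence proof for learning structured data\\
from unspecific reinforcement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Biehl, K\"uhn and Stamatescu that, with
association strength $\lambda_0/\sqrt\alpha$, the flow of the
Association-Reinforcement-Hebb rule on structured data has robust solutions
whose generalization error decays as $\alpha^{-1/2}$. The proof needs no
computer algebra or numerical integration, holds for all parameters of the
model and determines the critical value of $\lambda_0$.
\end{abstract}

\section{Introduction}

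A learner who is told only how many of its last $L$ answers were wrong cannot
know which of them to correct. The Association-Reinforcement (AR) Hebb rule of
K\"uhn and Stamatescu \cite{ks} treats them all alike. Each answer is first
strengthened blindly, with weight $\lambda$, and the whole series is then
weakened in proportion to its error rate. For isotropic inputs a constant
$\lambda$ can lead to perfect generalization \cite{ks}.

Clustered inputs are harder, even for the ordinary Hebb rule \cite{rbsm}. For
such data Biehl, K\"uhn and Stamatescu \cite{bks} found the following, where
$\alpha$ is the number of examples per weight:\par
a) A constant $\lambda$ generically fails to give perfect generalization.\par
b) With $\lambda=\lambda_0/\sqrt\alpha$ and $\lambda_0$ above a critical value,
the flow equations have robust solutions whose generalization error decays as
$\alpha^{-1/2}$.

Their main result is b). They obtain it by inserting a power law ansatz into
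equations for two angular variables and a length. This gives three coupled
nonlinear conditions with eight coefficients computed by Maple. The solutions of
these conditions are plotted for sample parameters, and numerical integration
shows that the flow approaches one of them. The later account \cite{ks2} refers
back to \cite{bks} for structured data, and we know of no other proof.

Here we follow the part of the student vector which is orthogonal to the teacher,
{\it without normalizing it}. Its two coordinates tend to a rest point of a planar
system, while the squared length of the student grows linearly. This accounts for
the exponent $1/2$. One Gaussian average then replaces the eight coefficients,
one scalar equation replaces the three conditions, and stability comes down to
the signs in a $2\times2$ matrix and a change of sign in that equation. The last
step uses the classical separation of fast and slow variables, which goes back to
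Tikhonov (see \cite{hop}, \cite{kk}). We prove the little that we need of it.

Section 2 recalls the model and introduces the coordinates. Section 3 contains
the proofs and section 4 discusses their scope. The Appendix relates our formulae
to those of \cite{bks}.

\section{Learning rule and flow equations}

A student $\vec J\in\mathbb R^N$ answers a pattern $\vec\xi$ with
$s=\sign(\vec J\cdot\vec\xi)$, and a teacher $\vec B$ answers with
$s_T=\sign(\vec B\cdot\vec\xi)$. The patterns are independent. Each is Gaussian
with unit covariance around one of the two equally likely centres
$\pm m\vec C/\sqrt N$, where $\vec B^2=\vec C^2=N$ and
$\vec B\cdot\vec C=\eta N$. The $q$-th training period has two parts:
\begin{itemize}
\item[I.] {\it Association}: for each of $L$ successive patterns,
$\lambda s\vec\xi/\sqrt N$ is added to $\vec J$.
\item[II.] {\it Reinforcement}: for each of the same patterns,
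$e_q s\vec\xi/\sqrt N$ is subtracted from $\vec J$, where $e_q$ is the fraction
of wrong answers in the period.
\end{itemize}
Put $\alpha=qL/N$, $R=\vec B\cdot\vec J/N$, $D=\vec C\cdot\vec J/N$ and
$Q=\rho^2=\vec J^2/N$. With a dot for $d/d\alpha$, the coarse grained dynamics
studied in \cite{bks} is (see section \ref{app1})
\begin{align}
\dot R&=\nu\Big(m\eta\,\varphi+p\,\frac R\rho\Big)
        +\frac{m\eta\,\varphi_0+p_0}{2L},\label{e.R}\\
\dot D&=\nu\Big(m\varphi+p\,\frac D\rho\Big)
        +\frac{m\varphi_0+\eta p_0}{2L},\label{e.D}\\
\dot\rho&=\nu\,(t\varphi+p)+\frac1{2L}\Big(t\varphi_0+p_0\frac R\rho\Big)
        +\frac V{2\rho}.\label{e.rho}
\end{align}
Here $\varphi(t)=\erf(t/\sqrt2)$ and
$p(t)=\varphi'(t)=\sqrt{2/\pi}\,\exp(-t^2/2)$. When no argument is shown they are
taken at $t=mD/\rho$, and $\varphi_0,p_0$ are their values at $t_0=m\eta$. Further,
\[
e={\rm Prob}(s\ne s_T),\qquad k=1-\frac1L,\qquad
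\nu=\lambda-ke-\frac1{2L},\qquad V=(\lambda-e)^2+\frac{e(1-e)}L .
\]
As in \cite{bks}, we use the angles $x=\arccos(R/\rho)$, $y=\arccos(D/\rho)$ and
$z=\arccos\eta$ to define the generalization error and the direction of approach
to the teacher:
\[
\epsilon_g=\frac x\pi,\qquad \omega=\frac{\sin(y/2)-\sin(z/2)}{\sin(x/2)} .
\]
Four constants will recur:
\[
M=m\sin z,\qquad \beta=M\varphi_0,\qquad \kappa=t_0\varphi_0+p_0>0,\qquad
\gamma=\frac{p_0(1+M^2)}{2L}>0 .
\]

Now consider the part of $\vec J/\sqrt N$ orthogonal to $\vec B$. Let $r$ be its
length, $X$ its component in the plane of $\vec B$ and $\vec C$, and $Z$ the
squared length of the rest:
\[
X=\frac{D-\eta R}{\sin z},\qquad Z=Q-R^2-X^2,\qquad r=\sqrt{X^2+Z}.
\]
If $|\eta|=1$, then $M=0$ and we put $X\equiv0$. Since $\rho t=t_0R+MX$,
eqs.\ (\ref{e.R})--(\ref{e.rho}) give
\begin{equation}
\dot X=\nu\Big(M\varphi+p\,\frac X\rho\Big)+\frac\beta{2L},\qquad
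\dot Z=2\nu p\,\frac Z\rho+V .\label{e.XZ}
\end{equation}
The angular variables are recovered from
\begin{equation}
\sin x=\frac r\rho,\qquad \omega=-\frac Xr\cos\frac z2+O(x).\label{e.ang}
\end{equation}
The second relation follows by inserting
$\cos y=\cos z\cos x+(X/r)\sin z\sin x$ into $\sin(y/2)=\sqrt{(1-\cos y)/2}$. For
$\eta=1$ it is to be replaced by $\omega\equiv1$.

\section{Convergence of the AR-Hebb algorithm}

\subsection{Non-structured data}

We look at $m=0$ first, for orientation only. At constant $\lambda>0$ the
convergent trajectories have $\epsilon_g\propto\alpha^{-1/2}$ if $\lambda L<1$
and $\epsilon_g\propto\alpha^{-1/(2\lambda L)}$ if $\lambda L>1$ \cite{ks}. Along
them $\rho\propto\alpha$, so $r$ is unbounded. If instead $\lambda$ is of order
$1/\rho$, then (\ref{e.XZ}) with $e=x/\pi$ gives to leading order
\[
L\rho\,\frac{d\,r^2}{d\alpha}\simeq\frac r\pi-\sqrt{\frac2\pi}\;r^2 .
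\]
The distance $r$ from the teacher's axis now settles at $1/\sqrt{2\pi}$, and the
error decreases because the student grows along that axis. We shall prove that the
same mechanism operates for every $m$.

\subsection{Structured data}\label{main}

Let $m\ne0$ and $0<|\eta|<1$, which is the same as $\beta\ne0$, and keep
$\lambda>0$ constant. Suppose that $\epsilon_g\to0$. Then $e\to0$, $t\to t_0$,
$R/\rho\to1$ and $X/\rho\to0$. By (\ref{e.R}) and (\ref{e.XZ}),
\[
\dot R\to\lambda\kappa,\qquad \dot X\to\lambda\beta,\qquad\text{hence}\qquad
X/R\to\beta/\kappa\neq0 .
\]
This contradicts $|X|/R\le\tan x\to0$. So {\it no constant $\lambda>0$ gives
perfect generalization}.

We therefore let $\lambda$ decrease. The behaviour to be established is
\begin{equation}
\Big(\sqrt\alpha\,\epsilon_g,\ \omega,\ \sqrt{Q/\alpha}\Big)\longrightarrow(a,b,c)
\quad\text{as }\alpha\to\infty,\qquad a,c>0 .\label{e.law}
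\end{equation}

\medskip\no{\bf Theorem.} {\it Let $m\in\mathbb R$, $|\eta|\le1$, $L\ge1$ and
$\lambda=\lambda_0/\sqrt\alpha$. There is a finite $\lambda_*\ge0$, given by
(\ref{e.Lam}) below, with the following properties.
\begin{itemize}
\item[(i)] For every $\lambda_0>\lambda_*$ the flow (\ref{e.R})--(\ref{e.rho}) has
solutions obeying (\ref{e.law}) for some $a,b,c$. They are robust: any solution
for which the left side of (\ref{e.law}) is close enough to $(a,b,c)$ at one
sufficiently large $\alpha$ exists for all later times and has the same limit.
\item[(ii)] For $\lambda_0<\lambda_*$ no solution obeys (\ref{e.law}).
\end{itemize}}

\no Put $\ell=\lambda\rho$. By (\ref{e.ang}), the law (\ref{e.law}) says that
eventually $R>0$, that $\ell\to\lambda_0c$, and that $(X,Z)$ has a nonzero limit.
In terms of this limit, $a=r/(\pi c)$ and $b=-(X/r)\cos(z/2)$, with $b=1$ if
$\eta=1$. The proof has three steps.

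\medskip\no{\it 1. Asymptotic equations.}
Let $R>0$, let $(X,Z,\ell)$ stay in a bounded set and let $\rho$ be large. All
error terms below are uniform on that set. We have $R/\rho=1+O(\rho^{-2})$ and
$t=t_0+MX/\rho+O(\rho^{-2})$.

To find $e$ we may, by symmetry, draw $\vec\xi$ from the cluster at
$+m\vec C/\sqrt N$. The teacher's field $h=\vec B\cdot\vec\xi/\sqrt N$ is then
Gaussian with mean $t_0$ and variance 1. The student's field is $Rh+\zeta$, where
$\zeta$ is independent of $h$ and Gaussian with mean $MX$ and variance $r^2$. The
answers differ when $h$ lies between $0$ and $-\zeta/R$. The density of $h$ is
Lipschitz and equals $p_0/2$ at the origin, so
\begin{equation}
e=\frac E\rho+O(\rho^{-2}),\qquad
E(X,Z)=\frac{p_0}2\langle|\zeta|\rangle
=\frac{p_0}2\Big[MX\,\varphi\Big(\frac{MX}r\Big)+r\,p\Big(\frac{MX}r\Big)\Big].
\label{e.E}
\end{equation}
Up to terms $O(\rho^{-2})$ we thus have
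\[
\nu=-\frac1{2L}+\frac{\ell-kE}\rho,\qquad V=\frac E{L\rho},\qquad
\varphi=\varphi_0+p_0\frac{MX}\rho,\qquad p=p_0-t_0p_0\frac{MX}\rho .
\]
In particular $t(\varphi-\varphi_0)+p-p_0=O(\rho^{-2})$. Substitution in
(\ref{e.XZ}) and (\ref{e.rho}) gives
\begin{align}
\rho\dot X&=\beta\,(\ell-kE)-\gamma X+O(1/\rho),\label{e.aX}\\
\rho\dot Z&=(E-p_0Z)/L+O(1/\rho),\label{e.aZ}\\
\dot Q&=2\kappa\,(\ell-kE)+O(1/\rho).\label{e.aQ}
\end{align}
For $r>0$ the function $E$ is positive and analytic. Its partial derivatives are
$E_X=\frac{p_0}2(M\varphi+Xp/r)$ and $E_Z=p_0\,p/(4r)$, with $\varphi$ and $p$ here
taken at $MX/r$. Hence
\begin{equation}
\sign E_X=\sign X,\qquad E_Z>0,\qquad XE_X+2ZE_Z=E .\label{e.sg}
\end{equation}

\medskip\no{\it 2. Rest points.}
Drop the error terms and regard (\ref{e.aX}), (\ref{e.aZ}) as a planar system with
parameter $\ell$. Given $c>0$, we ask for a rest point with $r>0$ at which
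$\dot Q=c^2$. The conditions can be solved one after the other:
\begin{equation}
X_c=\frac{\beta c^2}{2\kappa\gamma},\qquad E(X_c,Z_c)=p_0Z_c,\qquad
\ell_c=\frac{c^2}{2\kappa}+kp_0Z_c .\label{e.rest}
\end{equation}
Indeed, $2ZE_Z\le E$ by (\ref{e.sg}), so $E/\sqrt Z$ does not increase with $Z$.
Thus $E/Z$ decreases strictly from $\infty$ to $0$, and there is exactly one root
$Z_c>0$. At this root $E_Z\le p_0/2$. By the implicit function theorem $Z_c$ is
analytic in $c$, and
\begin{equation}
\frac{dZ_c}{dc}=\frac{2X_cE_X}{c\,(p_0-E_Z)}\ge0,\qquad\text{so that}\qquad
\frac{d\ell_c}{dc}>0 .\label{e.mon}
\end{equation}
We may therefore label the rest points by $\ell$ and write $(X_c,Z_c)=P(\ell_c)$.

All of them are stable. Since $X_c$ has the sign of $\beta$, we have
$\beta E_X\ge0$, and the Jacobian
\begin{equation}
{\cal A}=\begin{pmatrix}-\gamma-k\beta E_X&-k\beta E_Z\\
E_X/L&(E_Z-p_0)/L\end{pmatrix}\label{e.jac}
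\end{equation}
has negative diagonal entries, while the product of the other two entries is
$\le0$. Its trace is negative and its determinant positive, so both eigenvalues
have negative real part.

The schedule adds the condition $\ell_c=\lambda_0c$. This is the scalar equation
$\Lambda(c)=\lambda_0$, where
\begin{equation}
\Lambda(c)=\frac c{2\kappa}+\frac{kp_0Z_c}c,\qquad\text{and we set}\qquad
\lambda_*=\inf_{c>0}\Lambda(c).\label{e.Lam}
\end{equation}

Part (ii) follows at once. Under (\ref{e.law}) the variables $X,Z,\ell$ converge,
and so do the right sides of (\ref{e.aX})--(\ref{e.aQ}). The first two limits
vanish because $\int^\infty d\alpha/\rho=\infty$, and the third is
$\lim Q/\alpha=c^2$. So $\ell\to\ell_c$ and $\lambda_0=\Lambda(c)\ge\lambda_*$.

\medskip\no{\it 3. Convergence and robustness.}
Let $\lambda_0>\lambda_*$. Since $\Lambda$ tends to infinity with its argument,
$c=\sup\{c':\Lambda(c')<\lambda_0\}$ is finite. Zeros of the analytic function
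$\Lambda-\lambda_0$ are isolated, so this function is negative just below $c$ and
positive just above.

Put $\Delta=(X,Z)-P(\ell)$. For $\ell=\ell_{c'}$ near $\ell_c$ and small $\Delta$,
eq.\ (\ref{e.aQ}) reads $\dot Q=c'^2+O(|\Delta|+1/\rho)$. Differentiating
$\ell=\lambda_0\sqrt{Q/\alpha}$ we find
\begin{gather*}
Q\dot\ell=\frac\ell2\Big(\dot Q-\frac{\ell^2}{\lambda_0^2}\Big)
=g(\ell)+O(|\Delta|+1/\rho),\qquad
g(\ell_{c'})=\frac{\ell_{c'}c'^2}2\Big(1-\frac{\Lambda(c')^2}{\lambda_0^2}\Big).
\end{gather*}
By the choice of $c$, the drift $g$ points towards $\ell_c$ from both sides.
Moreover $\rho\dot\ell=O(1/\rho)$, so the motion of $P(\ell)$ can be absorbed in
the error terms of (\ref{e.aX}), (\ref{e.aZ}):
\[
\rho\dot\Delta={\cal A}\Delta
+O\big(|\Delta|^2+|\Delta|\,|\ell-\ell_c|+1/\rho\big).
\]
We measure the two deviations by
\[
d_1=\Big(\int_0^\infty|\exp(\sigma{\cal A})\Delta|^2\,d\sigma\Big)^{1/2},
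\qquad d_2=|\ell-\ell_c| .
\]
The first is Lyapunov's norm: the derivative of $d_1^2$ in the direction
${\cal A}\Delta$ is $-|\Delta|^2$. Let $\chi(d)=\min_\pm|g(\ell_c\pm d)|$. There
are then $\delta_2,\theta,K>0$ such that $\chi>0$ on $(0,\delta_2]$ and, whenever
$d_1,d_2,1/\rho\le\delta_2$, we have $Z>0$, $r<\rho$ and
\begin{equation}
\frac{c^2}2\le\dot Q\le2c^2,\qquad
\rho\,\dot d_1\le-\theta d_1+\frac K\rho,\qquad
Q\,\dot d_2\le-\chi(d_2)+K\Big(d_1+\frac1\rho\Big).\label{e.in}
\end{equation}
Each inequality for a derivative $\dot d_i$ is meant at the points where $d_i>0$.

Choose $\delta_1\in(0,\delta_2]$ with $2K\delta_1<\chi(\delta_2)$, and then
$\rho_1>\max(1,K/\theta)/\delta_1$. By (\ref{e.in}) the flow points strictly
inwards on each face of the region
\begin{equation}
d_1\le\delta_1,\qquad d_2\le\delta_2,\qquad \rho\ge\rho_1,\label{e.box}
\end{equation}
and $R$ stays positive there because $r<\rho$. A solution which enters this region
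therefore remains in it for all time. Its $Q$ grows linearly, so both
$\int^\infty d\alpha/\rho$ and $\int^\infty d\alpha/Q$ diverge.

Fix a small $\varepsilon>0$. At late times $\rho\dot d_1\le-\theta\varepsilon/2$
whenever $d_1\ge\varepsilon$, so $d_1$ falls below $\varepsilon$ and stays there.
Thus $d_1\to0$. The same argument now applies to $d_2$, with $Q$ in place of $\rho$
and $\min_{[\varepsilon,\delta_2]}\chi$ in place of $\theta\varepsilon$. Hence
$(X,Z,\ell)\to(X_c,Z_c,\ell_c)$ and $\dot Q\to c^2$, which gives (\ref{e.law}).

Finally, at every large $\alpha$ the region (\ref{e.box}) contains the state
$X=X_c$, $Z=Z_c$, $\rho=c\sqrt\alpha$. By (\ref{e.ang}) it also contains all states
for which the left side of (\ref{e.law}) lies in a fixed small neighbourhood of
$(a,b,c)$. This proves (i).\hfill$\square$

\subsection{Other tunings of $\lambda$}

Two further schedules are proposed in \cite{bks}: $\lambda\propto1/\sqrt Q$ and
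$\lambda\propto\bar e$, where $\bar e=\alpha^{-1}\int^\alpha e\,d\alpha'$ is the
running mean of the error. Put $E_c=p_0Z_c$. Along the solutions just found,
$\lambda\sqrt Q\to\ell_c$ and $\lambda/\bar e\to\ell_c/(2E_c)$, so the three
scalings are equivalent, as stated there. The proof also shows that both
schedules work as feedback rules.

For $\lambda=\lambda_0/\sqrt Q$ we have $\ell\equiv\lambda_0$. As $c\to0$,
$Z_c\to1/(2\pi)$, so every $\lambda_0>kp_0/(2\pi)$ equals $\ell_c$ for exactly one
$c$. Step 3 applies with $d_2\equiv0$ and gives (\ref{e.law}).

For $\lambda=\lambda_0\bar e$ we have $d(\alpha\lambda)/d\alpha=\lambda_0e$. There
are now two slow variables, $\ell$ and $u=Q/\alpha$:
\[
\frac{d\ln\ell}{d\ln\alpha}=\frac{\lambda_0\rho e}\ell-1+\frac{\dot Q}{2u},\qquad
\frac{d\ln u}{d\ln\alpha}=\frac{\dot Q}u-1 .
\]
At $\ell=\ell_{c'}$ we may replace $\rho e$ by $E_{c'}$ and $\dot Q$ by $c'^2$, with
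errors $O(|\Delta|+1/\rho)$. If $\lambda_0=\ell_c/(2E_c)$, the resulting system
has the rest point $(\ell_c,c^2)$. Its Jacobian in $(\ln\ell,\ln u)$ is
\[
\begin{pmatrix}(\mu+1-\tau)/(2\tau)&-1/2\\ 1/\tau&-1\end{pmatrix},\qquad
\mu=\frac{d\ln E_c}{d\ln c^2},\qquad\tau=\frac{d\ln\ell_c}{d\ln c^2}.
\]
By (\ref{e.sg}) and (\ref{e.mon}), $\mu=(p_0-2E_Z)/(p_0-E_Z)\in[0,1)$. By
(\ref{e.rest}), $\tau$ is a weighted mean of $1$ and $\mu$ with weight
$c^2/(2\kappa\ell_c)$ on $1$. So $\tau>\mu$, and the determinant
$(\tau-\mu)/(2\tau)$ is positive. Moreover $\tau\to1$ as $c\to\infty$: if
$\beta\ne0$ then $E_Z\to0$, and if $\beta=0$ the weight tends to $1$. The trace
$(\mu+1-3\tau)/(2\tau)$ is therefore negative for all large $c$.

For such $c$, let $d_2$ be the distance of $(\ln\ell,\ln u)$ from the rest point in
the Lyapunov norm of this matrix. Then (\ref{e.in}) holds with a linear $\chi$, and
every solution entering (\ref{e.box}) obeys (\ref{e.law}) as before. Since
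$\tau>\mu$, the ratio $\ell_c/(2E_c)$ increases strictly with $c$, so this covers
an open interval of values of $\lambda_0$.

\section{Summary and Discussion}

Blind association pushes the student along the teacher at a rate proportional to
$\kappa$ and sideways at a rate proportional to $\beta$. With constant $\lambda$
the sideways push prevents alignment. With $\lambda$ of order $1/\sqrt Q$ it is
balanced by the reinforcement at a finite distance from the teacher's axis. The
squared length then grows at a constant rate, and the angle to the teacher closes
as $\alpha^{-1/2}$. This proves the existence of the robust solutions of
\cite{bks} for all $m,\eta,L$ and all $\lambda_0>\lambda_*$. It also identifies
their asymptotic threshold $\lambda_{0,c}^{asympt.}$ with the number $\lambda_*$
of (\ref{e.Lam}).

Like the analytical result of \cite{bks}, the theorem concerns the flow equations
in the asymptotic domain. Whether a distant initial condition reaches that domain
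is a separate question, for which the numerical results of \cite{bks} indicate a
second, larger threshold. We have not treated it, nor the effects of finite $N$ and
imperfect recall, which were studied there by simulation.

\section{Appendix}

\subsection{Expectation values}\label{app1}

For a unit vector $\vec n$ and $t=m\,\vec n\cdot\vec C/\sqrt N$, Gaussian
integration gives
\[
\langle\sign(\vec n\cdot\vec\xi)\,\vec\xi\rangle
=m\varphi(t)\,\vec C/\sqrt N+p(t)\,\vec n .
\]
In the coarse grained description $\vec J$ is held fixed during a period. A given
pattern contributes $(1-ss_T)/(2L)$ to $e_q$. The other patterns are independent of
it and contribute $ke$ on average. Therefore
\[
\langle(\lambda-e_q)\,s\vec\xi\rangle
=\nu\,\langle s\vec\xi\rangle+\frac1{2L}\langle s_T\vec\xi\rangle,\qquad
\langle(\lambda-e_q)^2\rangle=V .
\]
Projecting the first average on $\vec B$, $\vec C$ and $\vec J$, and adding the
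second to $\dot Q$, gives (\ref{e.R})--(\ref{e.rho}). These are eqs.\ (17)--(19) of
\cite{bks} (equation numbers refer to the arXiv version), in which $S_{JT}=1-2e$.

\subsection{Asymptotic constants}

Nothing in this subsection is used in the proofs. For $\beta\neq0$ the rest points
can be written explicitly in terms of $w=X/\sqrt Z$, with $\beta w>0$. Put
$\psi=E(w,1)/p_0$. Then
\[
X_c=w\psi,\qquad Z_c=\psi^2,\qquad c^2=\frac{2\kappa\gamma\,w\psi}\beta,\qquad
a=\frac{\psi\sqrt{1+w^2}}{\pi c},\qquad b=-\frac{w\cos(z/2)}{\sqrt{1+w^2}} .
\]
In all cases $Z_c\ge1/(2\pi)$, so (\ref{e.Lam}) gives
\[
\lambda_*\ge\sqrt{kp_0/(\pi\kappa)},
\]
with equality if $\beta=0$ or $L=1$. The threshold thus vanishes exactly when
$L=1$.

Our formulae differ from those of \cite{bks} in three details.
\begin{itemize}
\item[a)] Rewritten in $\epsilon_g$ and $\omega$, eqs.\
(\ref{e.aX})--(\ref{e.aQ}) reproduce the eight coefficients printed there, with
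their $s$ read as $\sin(z/2)$, apart from two factors. In their notation, we find an
additional $m$ in $A_{11}$ and an additional $v\omega$ in the second term of $A_2$.
\item[b)] For $L=10$, $m=1$ and $\eta=0.28$ or $0.6$, the bound above gives
$\lambda_*>0.45$, whereas a threshold near $0.2$ is quoted with their Fig.~2. We
also do not obtain the pairs $\pm b$ mentioned there, since for $\beta\ne0$ the
sign of $b$ is opposite to that of $\eta$.
\item[c)] Their argument for constant $\lambda$ rests on $\sqrt Q$ growing half as
fast as $R$. This comes from a missing factor 2 in $\dot Q$: if $\epsilon_g\to0$,
both rates tend to $\lambda\kappa$. The conclusion is correct, and follows from the
growth of $X$ as in section \ref{main}.
\end{itemize}

\begin{thebibliography}{9}
\bibitem{ks} K\"uhn, R. and Stamatescu, I.-O. (1999), ``A two-step algorithm for
learning from unspecific reinforcement'', J. Phys. A: Math. Gen. {\bf 32}, 5749;
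arXiv:cond-mat/9902354.
\bibitem{rbsm} Riegler, P., Biehl, M., Solla, S.A. and Marangi, C. (1996), in
{\it Proceedings of the 7th Italian Workshop on Neural Networks 1995}, eds.\
Marinaro, M. and Tagliaferri, R., p.~87, World Scientific (Singapore).
\bibitem{bks} Biehl, M., K\"uhn, R. and Stamatescu, I.-O. (2000), ``Learning
structured data from unspecific reinforcement'', arXiv:cond-mat/0001405.
\bibitem{ks2} K\"uhn, R. and Stamatescu, I.-O. (2006), ``Learning with incomplete
information -- and the mathematical structure behind it'', arXiv:q-bio/0608023.
\bibitem{hop} Hoppensteadt, F.C. (1966), ``Singular perturbations on the infinite
interval'', Trans. Amer. Math. Soc. {\bf 123}, 521.
\bibitem{kk} Khalil, H.K. and Kokotovi\'c, P.V. (1991), ``On stability properties
of nonlinear systems with slowly varying inputs'', IEEE Trans. Automat. Control
{\bf 36}, 229.
\end{thebibliography}

\end{document}
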